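# How the number of visits limits longitudinal front-door estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators of the longitudinal front-door functional use two weights: an inverse probability of exposure and a mediator density ratio. We show that these weights cannot both be stable when two regimes are compared. For every exposure process satisfying positivity, the product of their $L^2$ norms, one for each regime, exceeds the Kullback–Leibler divergence between the two interventional mediator laws. The constants in this inequality are sharp. Suppose that exposure moves the mediator by at least a fixed amount at each of $T$ visits, and that the outcome is noisy and depends on the last mediator. Then the nonparametric efficiency bound for the average causal effect grows at least linearly in $T$, and exponentially if exposure does not respond to past mediators. For a class of mediator laws with finite exposure memory, we construct a feedback rule, depending on the mediator law, that attains linear growth. In this class, the worst-case local minimax risk from $n$ subjects under the best exposure process has exact order $\min(T,\log n)/n$.

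*Keywords:* front-door adjustment; efficiency bound; curse of horizon; positivity; martingale inequalities

## 1 Introduction

The front-door criterion of Pearl (1995) identifies a causal effect despite unmeasured confounding, provided that the effect passes entirely through an unconfounded mediator. Sjölander and Bellocco (2013) extended it to time-varying exposures. Building on point-exposure methods (Fulcher et al., 2020; Guo et al., 2023), Breum et al. (2025) derived the efficient influence function of the longitudinal functional and gave estimators that attain the efficiency bound. Their theory keeps the number of visits $T$ fixed and assumes that two cumulative weights are bounded. It leaves open how small these weights, and hence the error of any estimator, can be.

Cumulative weights often have variance exponential in $T$, which is known as the curse of horizon (Liu et al., 2018; Kallus and Uehara, 2022). For a back-door comparison of two regimes, good adherence avoids it. With two equal arms, full adherence and an outcome in $[0,1]$, the asymptotic variance is at most one for every $T$.

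Front-door adjustment has two competing needs. Subjects must follow a regime for its mediator law to be learned. Their mediators must also resemble those under the opposite regime for the outcome regression to be learned where it is used. We quantify this conflict for the effect of always versus never being exposed.

1. Under positivity alone, the product of the norms of the two weights is at least the Kullback–Leibler divergence between the mediator laws plus $2-2\log2$. Both constants are sharp (Theorem 1).
2. If the regimes are separated at every visit and the outcome is non-degenerate, the efficiency bound is at least of order $T$ for every exposure process. It is exponential in $T$ without mediator-to-exposure feedback (Corollary 1).
3. Under the same conditions, with a binary outcome whose risk lies in $[1/4,3/4]$, the local minimax mean squared error is at least of order $\min(T,\log n)/n$. If the mediator law depends on the exposure history only through the current exposure, this holds even when that law is known (Theorem 2).
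4. For mediator laws with finite exposure memory that satisfy two moment conditions, an explicit feedback rule attains both orders (Theorems 3 and 4). This class contains the mediator laws simulated by Breum et al. (2025).

Earlier work on front-door precision mostly treats one exposure. Gupta et al. (2021) showed in a linear model that the variance is non-monotone in the mediator noise, and Gorbach et al. (2023) compared efficiency bounds across identification strategies. Mareis and Drton (2026) optimized which variables to measure in a linear front-door model. Shi et al. (2024) handled long horizons with mediators, assuming a Markov decision process whose confounder is redrawn at each step. We allow a persistent confounder. Zhang and van der Laan (2026) derived optimal longitudinal designs when the design enters the influence function only through inverse probabilities, which is not the case here. Our first result is related in spirit to D'Amour et al. (2021), who showed that strict overlap limits the divergence between covariate distributions. We know of no earlier bound on the growth of the front-door efficiency bound that covers every exposure process.

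Section 2 fixes notation. Section 3 states the lower bounds and Section 4 the matching construction. Section 5 gives a numerical illustration, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Preliminaries

### 2.1 Set-up and notation

We observe $n\ge2$ independent copies of $O=(X,A_1,M_1,\dots,A_T,M_T,Y)\sim P$. Here $X$ contains baseline covariates, $A_t\in\{0,1\}$ is the exposure, $M_t$ is a mediator of any dimension, and $Y\in[0,1]$. Bars denote histories. We write $\mathbb E$ for expectation under $P$, $\|\cdot\|$ for the $L^2(P)$ norm, and $\mathbb P_n$ for the sample mean.

Let $\pi_t(a_t\mid x,\bar a_{t-1},\bar m_{t-1})$ be the propensity score. Let $g_t(m_t\mid x,\bar a_t,\bar m_{t-1})$ be the mediator density with respect to a measure $\mu_t$, and let $Q=\mathbb E(Y\mid X,\bar A_T,\bar M_T)$. We call $\pi=(\pi_t)$ the exposure process. It has *no feedback* if no $\pi_t$ depends on $\bar m_{t-1}$. The mediator has *memory $k$* if $g_t$ depends on $\bar a_t$ only through its last $k$ entries. This does not restrict its dependence on $x$ or on past mediators.

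Throughout, $a\in\{0,1\}$ and $b=1-a$. We write $\bar A_t\equiv a$ for $A_1=\dots=A_t=a$, and $g_t^a$ for $g_t$ evaluated at that exposure history. The following assumption is always in force.

**Assumption 1 (Positivity).** Every $g_t$ is strictly positive, and $\pi_t(a\mid x,\bar a_{t-1}\equiv a,\bar m_{t-1})>0$ for $a=0,1$.

### 2.2 The front-door functional and its weights

Let $G^a$ be the law of $(X,\bar M_T)$ when each $M_t$ is drawn from $g_t^a$, and let $\mathbb E_a$ be its expectation. The longitudinal front-door functional is $\Psi^a(P)=\mathbb E_a K$, where

$$
K(x,\bar m_T)=\sum_{\bar a'_T}Q(x,\bar a'_T,\bar m_T)\prod_{t=1}^T\pi_t(a'_t\mid x,\bar a'_{t-1},\bar m_{t-1}). \tag{1}
$$

Our target is the average causal effect $\theta(P)=\Psi^1(P)-\Psi^0(P)$. The next lemma ensures that every law used below is compatible with the causal assumptions.

**Lemma 1 (Realizability).** Every $P$ satisfying Assumption 1 is generated by a structural model in which an unmeasured variable directly affects only the exposures and the outcome, exposure has no direct effect on the outcome, and $\Psi^a(P)$ is the mean outcome under the intervention $\bar A_T\equiv a$.

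*Proof.* See Section S1.1. ∎

Define

$$
w_t^a=\prod_{s=1}^t\frac1{\pi_s(a\mid X,\bar a_{s-1}\equiv a,\bar M_{s-1})},\qquad W_t^a=\mathbf 1(\bar A_t\equiv a)\,w_t^a,
$$

$$
H_t^a=\prod_{s=1}^t\frac{g_s^a(M_s)}{g_s(M_s\mid X,\bar A_s,\bar M_{s-1})},\qquad L_t^a=\frac{H_t^b}{H_t^a}=\prod_{s=1}^t\frac{g_s^b(M_s)}{g_s^a(M_s)}.
$$

All four equal one at $t=0$. The weights $W^a$ and $H^a$ are those of Breum et al. (2025), and

$$
\Psi^a(P)=\mathbb E(W_T^aK)=\mathbb E(H_T^aQ). \tag{2}
$$

The likelihood ratio $L_t^a$ measures the evidence in the mediators against regime $a$.

### 2.3 Efficiency bound and local minimax risk

For a component $J$ of $O$, let $\Delta_Jf$ be the conditional mean of $f(O)$ given the components up to and including $J$, minus its conditional mean given those before $J$. In this notation, the efficient influence function of $\Psi^a$ (Breum et al., 2025, Theorem 2) is

$$
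D^a=\Delta_X(W_T^aK)+\sum_{t=1}^T\Delta_{M_t}(W_T^aK)+\sum_{t=1}^T\Delta_{A_t}(H_T^aY)+\Delta_Y(H_T^aY). \tag{3}
$$

The efficiency bound for $\theta$ is $V(P)=\mathbb E(D^1-D^0)^2$.

To allow $T$ to grow with $n$, we also need a finite-sample criterion. For binary $Y$, let $\mathcal N(P,\eta)$ consist of the laws $P'$ with binary outcome, the same covariate law and exposure process as $P$, and

$$
|Q'-Q|\le\eta,\qquad \Big|\prod_{t=1}^T g_t'/g_t-1\Big|\le\eta\qquad\text{at every }(x,\bar a_T,\bar m_T).
$$

The local minimax risk is

$$
R_n(P,\eta)=\inf_{\hat\theta}\sup_{P'\in\mathcal N(P,\eta)}\mathbb E_{P'}\{\hat\theta-\theta(P')\}^2 .
$$

Let $R_n^0(P,\eta)\le R_n(P,\eta)$ be the same risk when we also require $g'=g$, so that the mediator law is known. When $\eta$ is omitted, it equals $\eta_n=n^{-1/4}/4$.

The estimator may depend on the centre $P$. Thus $R_n(P)$ describes an analyst who knows the exposure process and has uniformly $n^{-1/4}$-accurate pilot values for the other nuisance functions.

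## 3 Lower bounds

### 3.1 An overlap inequality

Write $\mathrm{KL}(G^b\|G^a)=\mathbb E_b\log L_T^a$.

**Theorem 1 (Overlap inequality).** Under Assumption 1, for $a=0,1$,

$$
\|W_T^a\|\,\|H_T^b\|\ \ge\ \mathrm{KL}(G^b\|G^a)+2-2\log2. \tag{4}
$$

The coefficient of the divergence cannot be increased, whatever additive constant is used. With coefficient one, the additive constant cannot be increased. If there is no feedback, then also

$$
\|W_T^a\|\,\|H_T^b\|\ \ge\ \exp\{\mathrm{KL}(G^b\|G^a)/2\}. \tag{5}
$$

*Proof.* See Section S1.2. ∎

The right side of (4) does not involve the exposure process. No pattern of adherence can therefore give both good exposure overlap for one regime and good mediator overlap for the other when the divergence is large.

The proof uses the special-function method of Burkholder (1984). The inequality is related to the classical connections between $L\log L$, maximal functions and square functions of martingales (Gundy, 1969; Garsia, 1973). It requires no bound on the jumps of $L^a$.

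### 3.2 The efficiency bound

**Assumption 2 (Separation).** For some $\kappa>0$, $\int(g_t^0g_t^1)^{1/2}d\mu_t\le e^{-\kappa}$ for every $t$ and every $(x,\bar m_{t-1})$.

**Assumption 3 (Non-degeneracy).** For some $\sigma,\nu>0$, almost surely,

(i) $\operatorname{Var}(Y\mid X,\bar A_T,\bar M_T)\ge\sigma^2$;

(ii) $\operatorname{Var}_{G^a}(K\mid X,\bar M_{T-1})\ge\nu^2$ for $a=0,1$.

Assumption 2 says that the regime affects the mediator at every visit. Assumption 3 says that the outcome is noisy and that the last mediator affects it.

**Corollary 1.** Under Assumptions 1 and 3,

$$
V(P)\ge2\sigma\nu\{\mathrm{KL}(G^0\|G^1)+\mathrm{KL}(G^1\|G^0)\}-2\sigma^2 .
$$

If Assumption 2 also holds, then $V(P)\ge8\sigma\nu\kappa T-2\sigma^2$. If in addition there is no feedback, then $V(P)\ge4\sigma\nu e^{\kappa T}-2\sigma^2$.

*Proof.* See Section S1.2. ∎

### 3.3 Finite sample bounds

A large efficiency bound might be caused by events too rare to matter in a sample of size $n$. The next theorem addresses this, and it applies to biased and irregular estimators as well.

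**Theorem 2 (Minimax lower bounds).** Suppose that Assumption 1 holds, $Y$ is binary and $1/4\le Q\le3/4$.

(i) Under Assumption 3(ii), there is an absolute constant $c>0$ such that

$$
R_n(P)\ge\frac{c\nu^4}{n}\max\big[1,\ \mathbb E_b\min\{\log^+L_T^a,\log n\}\big].
$$

If Assumption 2 also holds, then $R_n(P)\ge c\nu^4\min(2\kappa T,\log n)/(3n)$.

(ii) Suppose that Assumption 2 holds and the mediator has memory one. Then $R_n^0(P)\ge c_\kappa\min(T,\log n)/n$, where $c_\kappa>0$ depends only on $\kappa$.

(iii) Under the conditions of (ii), suppose also that there is no feedback and $\kappa T\ge\log(64n)$. Then $R_n^0(P,\eta)\ge\eta^2/100$ for every $0<\eta\le1/4$.

*Proof.* See Section S1.3. ∎

Under Assumptions 2 and 3(ii), no exposure process permits root-$n$ estimation uniformly in $T$. In the setting of (iii), even consistency is impossible over a fixed neighbourhood of the outcome regression, although $\pi$ and $g$ are known.

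## 4 Attaining the bounds

### 4.1 A feedback rule

Subjects who change exposure have mixed histories, so an upper bound needs conditions on the mediator law at such histories.

**Assumption 4 (Mediator dynamics).** There are $k\ge1$ and $r<\infty$ such that, for all $t$ and all $(x,\bar a_t,\bar m_{t-1})$,

(i) the mediator has memory $k$;

(ii) $\int (g_t^a)^2/g_t(\cdot\mid x,\bar a_t,\bar m_{t-1})\,d\mu_t\le r$ for $a=0,1$;

(iii) $\int g_t^0g_t^1/g_t(\cdot\mid x,\bar a_t,\bar m_{t-1})\,d\mu_t\le1$.

Condition (iii) is automatic for $k=1$. It also holds in a one-parameter exponential family if the natural parameter $\beta$ at each mixed history lies between its values $\beta_0$ and $\beta_1$ at the constant histories. With cumulant function $\chi$, the logarithm of the integral is then $\chi(\beta_0+\beta_1-\beta)+\chi(\beta)-\chi(\beta_0)-\chi(\beta_1)$, which is nonpositive by convexity.

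In the logistic and Gaussian mediator laws simulated by Breum et al. (2025), exposure enters through $A_t+0.5A_{t-1}$. Continued for any number of visits, both satisfy Assumptions 2 and 4 with $k=2$.

Let $L_t^{a*}=\max_{0\le s\le t}L_s^a$.

**Algorithm 1 (The exposure process $\pi^*$).**

- *Step 1.* Draw $A_1=a$ by a fair coin toss. Independently draw a tolerance $\zeta$ with $\Pr(\zeta\ge u)=1/u$ for $u\ge1$.
- *Step 2.* Keep $A_t=a$ as long as $L_{t-1}^{a*}\le\zeta$.
- *Step 3.* From the first visit at which this fails onwards, set $A_t=\mathbf 1(L_{t-1}^1\le1)$.

A subject keeps the initial regime until the evidence against it exceeds a personal threshold. Afterwards, the subject takes the exposure whose regime better explains the mediators seen so far. The first use of Step 3 always changes the exposure. Hence $w_t^a=2L_{t-1}^{a*}$, and $\pi^*$ satisfies Assumption 1.

**Theorem 3 (Linear growth).** Under Assumptions 1 and 4 with $\pi=\pi^*$, for $a=0,1$ and $1\le t\le T$,

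$$
\|W_t^a\|^2\le2t,\qquad\|H_t^a\|^2\le1+\tfrac32(r^k-1)t,\qquad V(P)\le6(r^k+1)T .
$$

If Assumption 2 also holds, then for $1\le m\le T$,

$$
\mathbb E|W_T^a-W_m^a|+\mathbb E|H_T^a-H_m^a|\le Ce^{-\kappa m}, \tag{6}
$$

where $C$ depends only on $(\kappa,k)$.

*Proof.* See Section S1.4. ∎

### 4.2 Proposed estimator

By (6), the weights settle early, so their later factors can be dropped. Put $m=\min\{T,\lceil\log n/(2\kappa)\rceil\}$.

Let $\hat H^a$ and $\hat Q$ be functions of $(X,\bar A_T,\bar M_T)$ that approximate $H_m^a$ and $Q$, with $0\le\hat Q\le1$. We treat them as fixed, as when conditioning on an independent training sample. Compute $\hat K$ from (1) using $\hat Q$ and the known exposure process, and define

$$
\hat\psi^a=\mathbb P_n\{\hat H^a(Y-\hat Q)+W_m^a\hat K\},\qquad\hat\theta=\hat\psi^1-\hat\psi^0 .
$$

Hu and Wager (2023) also shorten importance weights, keeping the most recent factors under a mixing condition. Here the earliest factors are kept, and the outcome may depend on the whole history.

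**Theorem 4 (Risk bound).** Suppose that Assumptions 1, 2 and 4 hold and $\pi=\pi^*$. There is a constant $C$, depending only on $(\kappa,k,r)$, with the following properties.

(i) With $e_H=\max_a\|\hat H^a-H_m^a\|$ and $e_Q=\|\hat Q-Q\|$,

$$
\mathbb E\{\hat\theta-\theta(P)\}^2\le C\Big\{\frac{\min(T,\log n)}n+e_H^2\Big(e_Q^2+\frac1n\Big)\Big\}.
$$

(ii) For binary $Y$, $R_n(P)\le C\min(T,\log n)/n$.

*Proof.* See Section S1.5. ∎

If $g$ is known, we may take $e_H=0$, and no outcome model is needed.

### 4.3 Optimal rates

**Corollary 2.** Fix a covariate law and mediator densities satisfying Assumptions 1, 2 and 4, and let $Y$ be binary. Then

$$
\inf_\pi\sup_QV(P)\asymp T,\qquad\inf_\pi\sup_QR_n(P)\asymp\frac{\min(T,\log n)}n,
$$

with constants depending only on $(\kappa,k,r)$. The infima are over exposure processes satisfying Assumption 1, and $\pi^*$ attains both orders.

*Proof.* See Section S1.5. ∎

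The extra logarithm resembles the one found for inverse weighting with borderline tails by Khan and Tamer (2010). Here it remains under the most favourable exposure process.

## 5 Illustration

Let $M_t$ be binary and equal to $A_t$ with probability $3/4$, whatever the past. Then $k=1$ and $r=7/3$. Step 3 of Algorithm 1 follows the majority of the past mediators.

Without feedback, $\mathbb E\{(H_T^a)^2\mid\bar A_T\}=r^{\#\{t:A_t\ne a\}}$. Table 1 follows from this identity and Theorem 3.

**Table 1.** Second moments of the weights for $T=20$, averaged over $a=0,1$.

| Exposure process | $\mathbb E(W_T^a)^2$ | $\mathbb E(H_T^a)^2$ |
|---|---|---|
| Two equal arms, full adherence | $2$ | $(1+r^{20})/2\approx1.1\times10^7$ |
| Fair coin at every visit | $2^{20}\approx1.0\times10^6$ | $(5/3)^{20}\approx2.7\times10^4$ |
| Any process without feedback | at least $2$ | at least $r^{10}\approx4.8\times10^3$ |
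| $\pi^*$ | at most $40$ | at most $41$ |

Full adherence gives the least stable mediator weights in the table. Non-adherence that responds suitably to the mediators keeps both weights moderate.

## 6 Concluding remarks

The estimators of Breum et al. (2025) are efficient for a given data-generating law. We have determined how small their asymptotic variance can be over all exposure processes, up to constants and under Assumptions 1, 2 and 4. We have also determined how much any estimator can gain when follow-up is long. The lower bounds concern a contrast of two regimes. Since $\theta$ is the difference of the two population intervention effects $\mathbb E(Y)-\Psi^a(P)$, each bound also applies to at least one of these effects, up to a factor of four.

There are three limitations. First, $\pi^*$ is built from the mediator law, or from the pilot law at the centre of $\mathcal N(P,\eta_n)$, and our estimator treats it as known. It shows that the lower bounds have the right order, but observational exposure processes need not resemble it. Second, we have not shown that Assumption 4 is necessary, and the constants in Corollary 2 are not matched. Third, the lower bounds allow the outcome regression to be perturbed as a function of the whole history. Structural restrictions on that regression may permit smaller errors.

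## References

Aumann, R. J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics* 54.

Breum, M. S., Rytgaard, H. C. W., Martinussen, T. and Gabriel, E. E. (2025). Nonparametric efficient estimation of the longitudinal front-door functional. arXiv:2509.19040.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *Journal of the Royal Statistical Society B* 82.

Garsia, A. M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin.

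Gorbach, T., de Luna, X., Karvanen, J. and Waernbaum, I. (2023). Contrasting identifying assumptions of average causal effects: robustness and semiparametric efficiency. *Journal of Machine Learning Research* 24.

Gundy, R. F. (1969). On the class $L\log L$, martingales, and singular integrals. *Studia Mathematica* 33.

Guo, A., Benkeser, D. and Nabi, R. (2023). Targeted machine learning for average causal effect estimation using the front-door functional. arXiv preprint.

Gupta, S., Lipton, Z. C. and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. *Uncertainty in Artificial Intelligence.*

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research* 70.

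Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *Advances in Neural Information Processing Systems* 31.

Mareis, L. and Drton, M. (2026). Cost-aware optimized front-door experimental design. arXiv:2603.22024.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Shi, C., Zhu, J., Shen, Y., Luo, S., Zhu, H. and Song, R. (2024). Off-policy confidence interval estimation with confounded Markov decision process. *Journal of the American Statistical Association* 119.

Sjölander, A. and Bellocco, R. (2013). Confounding adjustment through front-door blocking in longitudinal studies. *Epidemiology, Biostatistics and Public Health* 10.

Zhang, W. and van der Laan, M. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.

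---

# Supplementary Materials

## S1 Proofs

### S1.1 Realizability and basic identities

**Proof of Lemma 1.** We use the standard response-function construction. Let $U=(U_1,\dots,U_T)$ be independent uniform variables, independent of $X$. Set $A_t=\mathbf 1\{U_t\le\pi_t(1\mid X,\bar A_{t-1},\bar M_{t-1})\}$, and draw $M_t$ from $g_t$ with independent noise.

Solving the exposure recursion gives $\bar A_T=\alpha(U,X,\bar M_{T-1})$ for a fixed function $\alpha$. Draw $Y$ from its conditional law under $P$ at $(X,\alpha(U,X,\bar M_{T-1}),\bar M_T)$. This equation involves only $(U,X,\bar M_T)$ and independent noise, and the observed law is $P$.

Under the intervention, $(X,\bar M_T)\sim G^a$ independently of $U$. The probability that $\alpha(U,x,\bar m_{T-1})=\bar a_T'$ is the product of propensities in (1). Hence the mean outcome is $\mathbb E_aK$. ∎

The following facts come directly from the factorization of $P$. Let $\mathcal F_t=\sigma(X,\bar A_t,\bar M_t)$. Under $P$, both $H_t^a$ and $W_t^a$ are $\mathcal F_t$-martingales with mean one. We write

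$$
Z_t=H_t^1-H_t^0 .
$$

The variable $L_t^a$ is the density of $G^b$ with respect to $G^a$ on $\sigma(X,\bar M_t)$, so it is a $G^a$-martingale. The process $w_t^a\ge1$ is nondecreasing, and $w_t^a$ is a function of $(X,\bar M_{t-1})$. On $\{\bar A_t\equiv a\}$ we have $H_s^a=1$ and $H_s^b=L_s^a$ for $s\le t$. For $f\ge0$,

$$
\mathbb E\{\mathbf 1(\bar A_t\equiv a)f(X,\bar M_t)\}=\mathbb E_a\{f(X,\bar M_t)/w_t^a\}. \tag{S1}
$$

In particular, $\|W_t^a\|^2=\mathbb E_aw_t^a$.

The one-visit factors of $(H_t^0H_t^1)^{1/2}$ under $P$, and of $(L_t^a)^{1/2}$ under $G^a$, have conditional mean $\int(g_t^0g_t^1)^{1/2}d\mu_t$. Assumption 2 therefore gives

$$
\mathbb E(H_t^0H_t^1)^{1/2}\le e^{-\kappa t},\qquad\mathbb E_a(L_t^a)^{1/2}\le e^{-\kappa t}. \tag{S2}
$$

It also gives $\frac12\int|g_t^1-g_t^0|\,d\mu_t\ge\delta$, where $\delta=1-e^{-\kappa}$.

### S1.2 The overlap inequality and the efficiency bound

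Fix $a$, and omit it from $L^a$ and $w^a$. Put $\gamma=2-2\log2$ and

$$
S_a=\sum_{t=1}^T\mathbb E_a\frac{(L_t-L_{t-1})^2}{w_t}.
$$

Expand the second moments of $H_T^b$ and $Z_T$ into squared martingale increments. For $H_T^b$, keep the $t$th increment only on $\{\bar A_t\equiv a\}$. For $Z_T$, keep it only on the disjoint events $\{\bar A_t\equiv0\}$ and $\{\bar A_t\equiv1\}$. By (S1),

$$
\|H_T^b\|^2\ge1+S_a,\qquad\|Z_T\|^2\ge S_0+S_1. \tag{S3}
$$

**Lemma S1.** The quantity $\{(1+S_a)\,\mathbb E_aw_T\}^{1/2}$ is at least $\mathrm{KL}(G^b\|G^a)+\gamma$. Without feedback, it is also at least $\exp\{\mathrm{KL}(G^b\|G^a)/2\}$.

*Proof.* We may assume that $S_a$ and $\mathbb E_aw_T$ are finite. For $\ell,w>0$, define

$$
F(\ell,w)=2\ell\log w+\ell^2/w .
$$

This function has three properties:

(a) $\partial_wF=1-(1-\ell/w)^2\le1$;

(b) $F(\ell+d,w)=F(\ell,w)+d\,\partial_\ell F(\ell,w)+d^2/w$;

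(c) $F(\ell,w)\ge F(\ell,\ell/2)=2\ell\log\ell+\gamma\ell$.

Fix $c>0$. Since $w_t$ is determined by $(X,\bar M_{t-1})$, property (b) followed by (a) gives

$$
\mathbb E_a\{F(L_t,cw_t)\mid X,\bar M_{t-1}\}\le F(L_{t-1},cw_{t-1})+c(w_t-w_{t-1})+\frac{\mathbb E_a\{(L_t-L_{t-1})^2\mid X,\bar M_{t-1}\}}{cw_t}.
$$

By (c), $F$ is bounded below, so we can take expectations and iterate. Using (c) at time $T$ and $\mathbb E_a(L_T\log L_T)=\mathrm{KL}(G^b\|G^a)$, we obtain

$$
2\,\mathrm{KL}(G^b\|G^a)+\gamma\le(2\log c-c)+c\,\mathbb E_aw_T+\frac{1+S_a}c .
$$

Now $2\log c-c\le-\gamma$. Minimizing the last two terms over $c$ proves the first claim.

Without feedback, $w_T$ is a function of $X$. Since $1\le w_t\le w_T$, we have $1+S_a\ge\mathbb E\{\mathbb E_a(L_T^2\mid X)/w_T\}$. Also $\mathbb E_a(L_T^2\mid X)=\mathbb E_b(L_T\mid X)$. The Cauchy–Schwarz and Jensen inequalities give

$$
\{(1+S_a)\,\mathbb E_aw_T\}^{1/2}\ge\mathbb E\big[\{\mathbb E_b(L_T\mid X)\}^{1/2}\big]\ge\mathbb E_bL_T^{1/2}\ge\exp(\tfrac12\mathbb E_b\log L_T).\qquad∎
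$$

**Proof of Theorem 1.** Inequalities (4) and (5) follow from (S3) and Lemma S1.

*Sharpness of the coefficient.* Take $a=1$ and binary mediators that equal $A_t$ with probability $p\in(1/2,1)$, whatever the past. Put $\lambda=p/(1-p)$. The ratio $L_t/L_{t-1}$ takes the values $\lambda$ and $1/\lambda$. It equals $\lambda$ with probability $1-p$ under $G^1$ and with probability $p$ under $G^0$. Its variance under $G^1$ is $v=(\lambda-1)^2/\lambda$, and

$$
\mathrm{KL}(G^0\|G^1)=T(2p-1)\log\lambda .
$$

Let half of the subjects start exposed and remain so as in Step 2 of Algorithm 1. Once unexposed, every subject stays unexposed. Then $w_t=2L_{t-1}^*$. The weight $H^0$ changes only while $\bar A_t\equiv1$, so $\|H_T^0\|^2=1+S_1$.

Under $G^0$, the chain $J_t=\log_\lambda(L_t^*/L_t)$ moves from $j$ to $\max(j-1,0)$ with probability $p$, and to $j+1$ otherwise. It is ergodic, with stationary probabilities $(1-1/\lambda)\lambda^{-j}$. Hence $\mathbb E_0\lambda^{-J_t}\to p$ and $G^0(J_t=0)\to1-1/\lambda$. Changing measure from $G^1$ to $G^0$ gives, as $T\to\infty$,

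$$
S_1=\frac v2\sum_{t=1}^T\mathbb E_0\lambda^{-J_{t-1}}\sim\frac{vpT}2,
$$

$$
\mathbb E_1w_T=2+2(\lambda-1)(1-p)\sum_{t=1}^{T-1}G^0(J_{t-1}=0)\sim2v(1-p)T .
$$

Thus the divergence tends to infinity and

$$
\frac{\|W_T^1\|\,\|H_T^0\|}{\mathrm{KL}(G^0\|G^1)}\longrightarrow\frac{\lambda-1}{\lambda^{1/2}\log\lambda}.
$$

This limit tends to one as $\lambda\downarrow1$.

*Sharpness of the additive constant.* Take $T=1$ and a binary mediator with $g_1^1(1)=1/4$. Let $g_1^0(1)\to1$ and $P(A_1=1)\to1$. Then $\|W_1^1\|\to1$, $\|H_1^0\|\to2$ and $\mathrm{KL}(G^0\|G^1)\to\log4$. Both sides of (4) tend to $2$. ∎

**Proof of Corollary 1.** Assume $V(P)<\infty$. The increments of $D^1-D^0$ belonging to different components of $O$ are orthogonal. The increment for $Y$ is $Z_T(Y-Q)$. The increment for $M_T$ is $W_T^1\xi^1-W_T^0\xi^0$, where

$$
\xi^a=K-\mathbb E_a(K\mid X,\bar M_{T-1}).
$$

Since $W_T^0W_T^1=0$, Assumption 3, (S1) and (S3) give

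$$
V(P)\ge\sum_{a=0}^1(\sigma^2S_a+\nu^2\mathbb E_aw_T^a)\ge2\sigma\nu\sum_{a=0}^1\{(1+S_a)\mathbb E_aw_T^a\}^{1/2}-2\sigma^2. \tag{S4}
$$

Apply Lemma S1. Under Assumption 2, Jensen's inequality and (S2) give $\mathrm{KL}(G^b\|G^a)\ge-2\log\mathbb E_b(L_T^b)^{1/2}\ge2\kappa T$, which yields the last two claims. ∎

### S1.3 Minimax lower bounds

We use Le Cam's two-point bound. For any $P$ and $P'$, every estimator has mean squared error at least

$$
\tfrac14\{\theta(P')-\theta(P)\}^2\{1-\mathrm{TV}(P'^n,P^n)\} \tag{S5}
$$

under one of the two laws. If $\chi^2(P',P)\le1/(3n)$, then $\mathrm{TV}(P'^n,P^n)\le\frac12(e^{1/3}-1)^{1/2}<1/3$.

Put $B=n^{1/4}$ and

$$
I_Z=\mathbb E\{|Z_T|(|Z_T|\wedge B)\},\qquad I_W=\mathbb E_a(w_T^a\wedge B).
$$

Integrating tails gives

$$
I_Z\ge\int_0^B\mathbb E(|Z_T|-v)_+\,dv,\qquad I_W=1+\int_1^BG^a(w_T^a>u)\,du. \tag{S6}
$$

**Lemma S2.** If $Y$ is binary and $1/4\le Q\le3/4$, then $R_n^0(P)\ge\min(I_Z,I_Z^2)/(100n)$. Under Assumption 3(ii), we also have $R_n(P)\ge\nu^4I_W/(100n)$.

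*Proof.* Let $\varepsilon(I)=\{16n\max(I,1)\}^{-1/2}$, so that $\varepsilon(I)B\le\eta_n$.

For the first claim, replace $Q$ by $Q+\varepsilon f$, where $\varepsilon=\varepsilon(I_Z)$ and $f=\operatorname{sign}(Z_T)(|Z_T|\wedge B)$. By (2), $\theta$ changes by $\varepsilon I_Z$. Since $\mathbb Ef^2\le I_Z$,

$$
\chi^2(P',P)=\varepsilon^2\,\mathbb E\frac{f^2}{Q(1-Q)}\le\frac{16}3\varepsilon^2I_Z\le\frac1{3n}.
$$

The bound (S5) is therefore at least $\varepsilon^2I_Z^2/6=\min(I_Z,I_Z^2)/(96n)$.

For the second claim, let $I=\mathbb E_a\{(w_T^a\wedge B)(\xi^a)^2\}\ge\nu^2I_W$ and $\varepsilon=\varepsilon(I)$. Replace $g_T^a$ by

$$
g_T^a\{1+\varepsilon(w_T^a\wedge B)\xi^a\},
$$

and change nothing else. This is a density, because $\xi^a$ has conditional mean zero and $w_T^a$ does not depend on $M_T$. As $|\xi^a|\le1$, the new law lies in $\mathcal N(P,\eta_n)$.

Both $K$ and $\Psi^b$ are unchanged, while $\Psi^a$ increases by $\varepsilon I$. By (S1),

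$$
\chi^2(P',P)=\varepsilon^2\,\mathbb E_a\frac{(w_T^a\wedge B)^2(\xi^a)^2}{w_T^a}\le\varepsilon^2I\le\frac1{16n}.
$$

Hence $R_n(P)\ge\min(I,I^2)/(96n)$. Finally, $\min(I,I^2)\ge\nu^4I_W$, since $\nu\le1\le I_W$. ∎

**Proof of Theorem 2(i).** Again omit $a$ from $L^a$ and $w^a$. For $u\ge2$, let

$$
\tau=\min\{t:L_t>u\},\qquad\rho=\min\{t:w_t>u\},
$$

with the minimum of the empty set equal to infinity.

The event $\{\rho=t\le\tau\}$ is determined by $(X,\bar M_{t-1})$, and $L_{t-1}\le u$ on it. Changing measure and summing over $t\le T$ gives

$$
G^b(\rho\le\tau\wedge T)\le u\,G^a(w_T>u).
$$

On $\{\tau\le T,\tau<\rho\}$ we have $w_\tau\le u$. By (S1),

$$
G^b(\tau\le T,\tau<\rho)\le u\,\mathbb E_a\Big(\frac{L_\tau}{w_\tau};\ \tau\le T\Big)=u\,\mathbb E(L_\tau;\ \tau\le T,\ \bar A_\tau\equiv a).
$$

On the last event, $|Z_\tau|-u/4=L_\tau-1-u/4\ge L_\tau/4$. The process $(|Z_t|-u/4)_+$ is a submartingale. By optional stopping, the last expectation is therefore at most $4\,\mathbb E(|Z_T|-u/4)_+$. Adding the two bounds yields

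$$
\frac{G^b(L_T>u)}u\le G^a(w_T>u)+4\,\mathbb E(|Z_T|-u/4)_+ .
$$

Integrate over $2\le u\le B$, use (S6), and note that $\int_1^2du/u<1$. This gives

$$
\tfrac14\,\mathbb E_b\min(\log^+L_T,\log n)\le\int_1^B\frac{G^b(L_T>u)}u\,du\le I_W+16I_Z .
$$

Since $\min(I_Z,I_Z^2)\ge I_Z-1$, Lemma S2 shows that $100\,nR_n(P)\ge\nu^4\max(I_W,I_Z-1)$. As $I_W\ge1$, this maximum is at least one and at least $(I_W+16I_Z)/33$. The first claim follows.

Under Assumption 2, (S2) and Markov's inequality give $G^b(\log L_T\le s)\le e^{s/2-\kappa T}$. With $z=\min(2\kappa T,\log n)$,

$$
\mathbb E_b\min(\log^+L_T,\log n)\ge\int_0^z(1-e^{s/2-\kappa T})\,ds\ge z-2 .
$$

The second claim follows from $\max(1,z-2)\ge z/3$. ∎

**Proof of Theorem 2(ii).** With memory one, the choice $A_t=a$ leaves $H^a$ unchanged and multiplies $H^b$ by $g_t^b(M_t)/g_t^a(M_t)$. Only one coordinate moves at a time, as in the bi-martingales of Aumann and Hart (1986). In particular, $H_t^0H_t^1$ is a martingale.

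Let $N_t=\max(H_t^0,H_t^1)$. We first show that

$$
\mathbb E(|Z_T|\mid\mathcal F_t)\ge\delta N_t/2\qquad(t<T). \tag{S7}
$$

If the smaller weight is at most $N_t/2$, then $|Z_t|\ge N_t/2$, and Jensen's inequality applies. Otherwise, whichever weight moves next exceeds $N_t/2$. Its factor has mean absolute deviation from one of at least $2\delta$. Hence

$$
\delta N_t\le\mathbb E(|Z_{t+1}-Z_t|\mid\mathcal F_t)\le2\,\mathbb E(|Z_T|\mid\mathcal F_t),
$$

which proves (S7).

For $u>0$, let $\tau=\min\{t\ge0:N_t>u\}$. By (S7) and Jensen's inequality,

$$
\mathbb E(|Z_T|-\delta u/4)_+\ge\frac\delta4\,\mathbb E(N_\tau;\ \tau<T).
$$

If $u<1$, then $\tau=0$ and the expectation on the right is one. If $u\ge1$, the weight that did not move at time $\tau$ is at most $u$. Optional stopping and (S2) then give

$$
u\,\mathbb E(N_\tau;\ \tau<T)\ge\mathbb E(H_\tau^0H_\tau^1;\ \tau<T)=1-\mathbb E(H_{T-1}^0H_{T-1}^1;\ \tau\ge T)\ge1-ue^{-\kappa(T-1)}.
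$$

The last step uses $(H_{T-1}^0H_{T-1}^1)^{1/2}\le u$ on $\{\tau\ge T\}$.

Put $B'=\min\{B,e^{\kappa(T-1)}\}$. Substituting $v=\delta u/4$ in (S6), we obtain

$$
I_Z\ge\Big(\frac\delta4\Big)^2\Big\{1+\int_1^{B'}\Big(\frac1u-e^{-\kappa(T-1)}\Big)du\Big\}\ge\Big(\frac\delta4\Big)^2\max(1,\log B').
$$

The maximum is at least $\min(T,\log n)$ times a positive constant depending only on $\kappa$. Lemma S2 completes the proof. ∎

**Proof of Theorem 2(iii).** Let $T_0$ be the number of visits with $A_t=0$. By symmetry, assume that $P(T_0\ge T/2)\ge1/2$.

Without feedback, the conditional density of $\bar M_T$ given $(X,\bar A_T)$ is $\prod_tg_t^{A_t}$. Therefore

$$
\mathbb E(H_T^1\mid X,\bar A_T)=1,\qquad\mathbb E\{(H_T^1)^{1/2}\mid X,\bar A_T\}\le e^{-\kappa T_0}.
$$

Restricting to $\{T_0\ge T/2\}$ gives $\mathbb E(H_T^1;\ H_T^1>n)\ge1/2-n^{1/2}e^{-\kappa T/2}\ge3/8$.

Let $\mathcal E=\{H_T^1>\max(n,H_T^0)\}$. Markov's inequality gives $P(\mathcal E)\le1/n$. By (S2),

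$$
\mathbb E(Z_T;\ \mathcal E)\ge\mathbb E(H_T^1;\ H_T^1>n)-\mathbb E\min(H_T^0,H_T^1)\ge\tfrac38-e^{-\kappa T}\ge\tfrac14 .
$$

Replacing $Q$ by $Q+\eta\mathbf 1_{\mathcal E}$ changes $\theta$ by at least $\eta/4$, while $\mathrm{TV}(P'^n,P^n)\le n\eta P(\mathcal E)\le1/4$. The bound (S5) is at least $3\eta^2/256>\eta^2/100$. ∎

### S1.4 The feedback rule

**Proof of Theorem 3.**

*Exposure weights.* We have $L_{t-1}^{a*}\le\sum_{s=0}^{t-1}L_s^a$, so $\|W_t^a\|^2=2\,\mathbb E_aL_{t-1}^{a*}\le2t$.

The variables $W_m^a$ and $W_T^a$ have equal means, and $W_T^a$ is either zero or at least $W_m^a$. By (S1),

$$
\mathbb E|W_T^a-W_m^a|=2\,\mathbb E_a(1-w_m^a/w_T^a)\le2\,G^a(w_T^a>w_m^a).
$$

The last event requires $L_t^a>1$ for some $t\ge m$. Under Assumption 2, (S2) bounds the right side by $2e^{-\kappa m}/\delta$.

*Mediator weights.* On $\{A_s=b\}$, either $\bar A_s\equiv b$, or $A_s$ was chosen in Step 3 and hence $H_{s-1}^a\le H_{s-1}^b$. For $q\in\{1,2\}$, (S1) gives

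$$
\begin{aligned}
\mathbb E\{(H_{s-1}^a)^q;\ A_s=b\}&\le\mathbb E(H_{s-1}^0H_{s-1}^1)^{q/2}+\mathbb E_b\frac{(L_{s-1}^b)^q}{2L_{s-1}^{b*}}\\
&\le\mathbb E(H_{s-1}^0H_{s-1}^1)^{q/2}+\tfrac12\,\mathbb E_b(L_{s-1}^b)^{q/2}.
\end{aligned}\tag{S8}
$$

The second line uses $L_{s-1}^{b*}\ge\max(1,L_{s-1}^b)\ge(L_{s-1}^b)^{q/2}$.

By Assumption 4(iii), $H_t^0H_t^1$ is a supermartingale. Thus (S8) is at most $3/2$ for $q=2$. Under Assumption 2, it is at most $\frac32e^{-\kappa(s-1)}$ for $q=1$.

By Assumption 4(i), $H_t^a=H_{t-1}^a$ unless $A_s=b$ for some $s$ with $\max(1,t-k+1)\le s\le t$. The sums below run over these $s$. By Assumption 4(ii), each one-visit factor of $H^a$ has conditional second moment at most $r$, whatever exposure is taken. Its conditional mean is one. Therefore

$$
\begin{aligned}
\mathbb E(H_t^a-H_{t-1}^a)^2&\le(r-1)\sum_s\mathbb E\{(H_{t-1}^a)^2;\ A_s=b\}\\
&\le(r-1)\sum_sr^{t-s}\,\mathbb E\{(H_{s-1}^a)^2;\ A_s=b\}\le\tfrac32(r^k-1).
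\end{aligned}
$$

Summing the squared increments gives the bound on $\|H_t^a\|^2$. Similarly, under Assumption 2,

$$
\mathbb E|H_t^a-H_{t-1}^a|\le\sum_s\mathbb E(H_t^a+H_{t-1}^a;\ A_s=b)=2\sum_s\mathbb E(H_{s-1}^a;\ A_s=b)\le3ke^{-\kappa(t-k)}.
$$

Summing over $t>m$ completes the proof of (6).

*Efficiency bound.* The terms of (3) are orthogonal, and each is a martingale increment of $W_T^aK$ or of $H_T^aY$. Since $K$ and $Y$ lie in $[0,1]$, we have $\|D^a\|^2\le\|W_T^a\|^2+\|H_T^a\|^2$. Hence

$$
V(P)\le4\{2T+1+\tfrac32(r^k-1)T\}\le6(r^k+1)T.\qquad∎
$$

### S1.5 The estimator and the optimal rates

**Proof of Theorem 4.** By the choice of $m$, the left side of (6) is at most $Cn^{-1/2}$. It is zero when $m=T$. Also $1\le m\le C\min(T,\log n)$.

Let $P'$ have the same exposure process as $P$, and mark its quantities with primes. Its exposure weights are the same functions $W_t^a$. Applying (2) to both $Q'$ and $\hat Q$ gives

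$$
\mathbb E'\hat\psi^a-\Psi^a(P')=\mathbb E'\{(\hat H^a-H_T'^a)(Q'-\hat Q)\}+\mathbb E'\{(W_m^a-W_T^a)\hat K\}. \tag{S9}
$$

Since $|Y-\hat Q|\le1$ and $0\le\hat K\le1$,

$$
\operatorname{Var}'(\hat\psi^a)\le\frac2n\,\mathbb E'\{(\hat H^a)^2+(W_m^a)^2\}. \tag{S10}
$$

(i) Take $P'=P$. By Cauchy–Schwarz and (6), the absolute bias is at most $e_He_Q+Cn^{-1/2}$. By Theorem 3, the variance is at most $C(m+e_H^2)/n$. Combining the two regimes proves the claim.

(ii) Take $\hat H^a=H_m^a$ and $\hat Q=Q$, both computed at the centre $P$. Let $P'\in\mathcal N(P,\eta_n)$. Write $\varrho(\bar a_T)=\prod_tg_t'/g_t$, evaluated at $(X,\bar a_T,\bar M_T)$.

The law of $(X,\bar A_T,\bar M_T)$ under $P'$ has density $\varrho(\bar A_T)\le5/4$ with respect to its law under $P$. Moreover, $H_T'^a=H_T^a\,\varrho(a,\dots,a)/\varrho(\bar A_T)$. Hence

$$
\mathbb E'|H_T^a-H_T'^a|=\mathbb E\{H_T^a\,|\varrho(\bar A_T)-\varrho(a,\dots,a)|\}\le2\eta_n .
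$$

Since $|Q'-\hat Q|\le\eta_n$, (S9) and (6) bound the absolute bias by $2\eta_n^2+Cn^{-1/2}$. Here $2\eta_n^2=n^{-1/2}/8$. By (S10) and Theorem 3, the variance is at most $Cm/n$. Both bounds are uniform in $P'$. ∎

**Proof of Corollary 2.** The upper bounds are Theorems 3 and 4(ii).

For the lower bounds, let $\mathcal C=\{m_T:g_T^1(m_T)>g_T^0(m_T)\}$, which depends on $(x,\bar m_{T-1})$. Take $Q=\frac14+\frac12\mathbf 1(M_T\in\mathcal C)$. This function does not depend on exposure, so $K=Q$ for every $\pi$. Assumption 3(i) holds with $\sigma^2=3/16$.

Write $g_T^a(\mathcal C)$ for the conditional probability of $\mathcal C$. Since $g_T^1(\mathcal C)-g_T^0(\mathcal C)\ge\delta$, both $g_T^1(\mathcal C)$ and $g_T^0(\mathcal C^c)$ are at least $\delta$. Cauchy–Schwarz and Assumption 4(ii) give $g_T^b(\mathcal S)^2\le r\,g_T^a(\mathcal S)$ for every set $\mathcal S$. Hence $g_T^1(\mathcal C^c)$ and $g_T^0(\mathcal C)$ are at least $\delta^2/r$. Assumption 3(ii) therefore holds with $\nu^2=\delta^3/(4r)$.

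Theorem 2(i) now gives the lower bound on $R_n(P)$ for every $\pi$. Corollary 1 gives $V(P)\ge8\sigma\nu\kappa T-2\sigma^2$, and the first inequality in (S4) gives $V(P)\ge2\nu^2$. Together these imply $V(P)\ge cT$ for all $T\ge1$, with $c>0$ depending only on $(\kappa,r)$. ∎
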